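# A Learnability Dichotomy for Guarded Logic Programs with Negation and New Predicates

Claude

*Autonomous unpublished manuscript*

## Abstract

Džeroski, Muggleton and Russell learned determinate logic programs by translating them to propositional form, and asked for a learnable class of first-order formulae that is exponentially more compact than its propositional version. We study this question for classes defined by shape. A shape is a guarded formula of bounded arity in which every predicate occurrence is left open independently, and every literal is declared determinate, limited to a bounded number of answers, or unrestricted. Negation, disjunction and quantifiers may be nested to any depth. Such formulae correspond to nonrecursive programs in which each new predicate is called once.

We prove that every recursively enumerable set of shapes is of one of two kinds. In the first, all targets are decision lists over first-order features of constant size, and a single algorithm learns them in polynomial time under every distribution. In the second, the targets are not threshold functions of any polynomial set of attributes, and learning them is at least as hard as fixed-parameter learning of juntas. Hence, unless juntas are fixed-parameter learnable, every learnable class of this form has a polynomial propositional version.

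## 1 Introduction

An inductive logic programming (ILP) system is usually told what its hypotheses may look like. A basic task for the theory is to say which such *biases* permit efficient learning.

[Dzeroski et al. 1992] treated one bias: a constant number of determinate clauses of constant depth. Their method is to compute polynomially many Boolean features and call a propositional learner. They suggested extending it to limited indeterminacy, and raised the question of new predicates. They also observed that every positive result then known concerned a class with a polynomial propositional version, and asked for a learnable class providing exponential compression.

We consider all guarded biases at once. These include arbitrary sets of nonrecursive clauses, arbitrary determinate formulae, and formulae of the guarded fragment. There is no bound on the number of variables or clauses, or on the alternation of quantifiers.

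Our main theorem concerns a single shape. For fixed bounds on arity and on limited indeterminacy, and for each $k$, a guarded shape either can be programmed to compute every Boolean function of $k$ bits, or defines only decision lists over features whose size is independent of the shape. This statement is unconditional. Assuming that juntas are hard to learn, it follows that the transformational approach is complete: it learns every guarded bias that any algorithm can learn. We also show that this assumption is necessary.

Section 2 gives definitions and earlier results, and section 3 gives examples. Section 4 presents the transformation and a normal form. Section 5 proves the theorems. Section 6 discusses what they cover, and section 7 what they leave open.

## 2 Syntactic biases

Throughout, $j$ and $b$ are constants. The target predicate has head variables $X_1,\dots,X_n$, with $n\ge1$. There are $l$ background predicates, each of arity at most $j$.

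**Definition 1 Schemas:**
*A schema is a formula whose free variables are head variables, built with $\wedge,\vee,\neg$ from blocks*

$$\exists \bar Y\,(L_1\wedge\dots\wedge L_s\wedge\psi_1\wedge\dots\wedge\psi_t),\qquad s\ge1,\ t\ge0 .$$

*The $\psi_i$ are built in the same way. The literals $L_i$ are function-free atoms of arity at most $j$, and every literal of the schema has its own predicate variable. The list $\bar Y$ may be empty. Each of its variables occurs in some $L_i$, and is introduced by the first such literal. No variable is bound twice.*

A block is a clause body, and the $\psi_i$ are calls to new predicates. A schema is thus a nonrecursive program with negation in which each new predicate is called once.

**Definition 2 Recall, instances and examples:**
*Each literal that introduces variables has a recall in $\{1,\dots,b,\infty\}$. Other literals have recall 1. An instance of a schema replaces each predicate variable by a background predicate of the same arity. An example is a tuple of $n$ constants with a finite set of ground background facts.*

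*Given values for the other variables of a literal, an answer is a tuple of values for the variables it introduces that makes it a fact. An example is admissible for an instance if no literal ever has more answers than its recall.*

Recall 1 expresses determinacy, and finite recall expresses limited indeterminacy. The term is from [Muggleton 1995]. Predicate variables are used as in the metarules of [Muggleton et al. 2015].

**Definition 3 Guarded schemas:**
*The support of a literal $L$ is the least set of literals that contains $L$ and, with each member, the literals introducing its variables. A choice is a literal of recall greater than 1. A subformula depends on the choices outside it that lie in the supports of its literals.*

*A schema is guarded if, whenever a conjunct $\psi_i$ of a block depends on a choice of that block, all the choices on which $\psi_i$ depends lie in the support of one of the block's literals $L_1,\dots,L_s$.*

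It is sufficient that the free variables of $\psi_i$, other than head variables, occur together in one of those literals.

**Definition 4 Guarded biases:**
*A guarded bias is a recursively enumerable set $\mathcal K$ of guarded schemas. It is learnable if some algorithm, given $S\in\mathcal K$, PAC-learns every instance of $S$ under every distribution on its admissible examples of size at most $m$, in time polynomial in $|S|,l,m,1/\epsilon$ and $1/\delta$. The size $|S|$ counts the head variables. Any polynomially evaluable hypothesis is allowed.*

**Definition 5 Propositional form:**
*$\mathcal K$ has a polynomial propositional form if, for every $S\in\mathcal K$, vocabulary and bound $m$, there are $poly(|S|,l,m)$ Boolean attributes such that each instance of $S$ agrees with a linear threshold function of them on its admissible examples of size at most $m$.*

This definition is generous. The attributes are arbitrary, and conjunctions of a constant number of them can be added. It therefore covers translations to $k$-CNF, $k$-DNF, $k$-term DNF and $k$-decision lists for constant $k$.

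**Definition 6 Universal schemas:**
*$S$ is $k$-universal if, for every Boolean function $g$ on $\{0,1\}^k$, each literal $L$ can be given an index $i(L)$ and two finite relations $R_L^0,R_L^1$ respecting its recall, with the following property. When each $L$ is interpreted by $R_L^{z_{i(L)}}$ and every head variable by one fixed constant, $S$ has the value $g(z)$.*

A $k$-junta is a function of $N$ bits that depends on at most $k$ of them. Juntas are *fixed-parameter learnable* if they can be PAC-learned under all distributions in time $f(k)\,poly(N,1/\epsilon,1/\delta)$ for some computable $f$. Known algorithms take time $N^{\Omega(k)}$ even under the uniform distribution (see [Mossel et al. 2004]), and the hardness of this problem has been proposed as a cryptographic assumption [Blum et al. 1993].

The closest earlier results concern particular clause languages. [Cohen 1993] proved that determinate clauses of logarithmic depth are cryptographically hard to learn, and that clauses with a constant number of indeterminate variables are as hard as DNF. [Cohen 1994] proved that clauses of constant locality are learnable. Further lower bounds appear in [Haussler 1989], [Kietz 1993] and [ten Cate et al. 2024].

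Learnability dichotomies are known when a finite structure or a set of connectives is fixed and the shape is free [Chen and Valeriote 2019, ten Cate 2026]. Classifications by shape are known for query evaluation [Grohe 2007, Chen 2017], and they are the model for our question.

## 3 Example

Consider this program for $p_1$, with $t=1,\dots,s$. Each $R_t$ has recall $\infty$.

$p_t(X)\leftarrow R_t(X,Y),\ q_t(X,Y).$
$q_t(X,Y)\leftarrow A_t(Y).$
$q_t(X,Y)\leftarrow B_t(Y),\ \neg p_{t+1}(X).$
$p_{s+1}(X)\leftarrow C(X).$

It is a guarded schema with $s$ alternating quantifiers, yet it is a decision list. If $\exists Y(R_1\wedge A_1)$, the answer is true. Otherwise, if $\neg\exists Y(R_1\wedge B_1)$, it is false. Otherwise it is the opposite of $p_2(X)$. If the call $\neg p_{t+1}(X)$ is changed to $\neg p_{t+1}(Y)$, the schema becomes $k$-universal for large $s$, by lemma 1 below.

Now consider a single clause in which each $R_t$ has recall 2:

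$p(X)\leftarrow R_0(X,Y_0),\dots,R_s(X,Y_s),\ E_1(Y_0,Y_1),\dots,E_s(Y_{s-1},Y_s).$

Every $Y_t$ has depth 1 and at most two values. Step 3 of lemma 3 shows that this schema is also $k$-universal for large $s$. Bounding the depth and the number of answers therefore does not make indeterminacy harmless.

## 4 Transforming schemas to propositional form

A *feature* is a first-order formula over the background predicates, equality and the lexicographic order of constants, whose free variables are head variables. The algorithm has one parameter $w$ and does not need to know the schema.

**Algorithm 1**

1. *List all features with at most $w$ symbols, up to renaming of bound variables.*
2. *Evaluate them on each example.*
3. *Learn a decision list over the resulting attributes.*

Decision lists over $F$ attributes are PAC-learnable in time $poly(F,1/\epsilon,1/\delta)$ [Rivest 1987]. For constant $w$, the algorithm therefore runs in polynomial time. What has to be proved is that a constant $w$ suffices.

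Fix $k\ge2$ and a guarded schema $S$ that is **not** $k$-universal. From now on, *bounded* means bounded by a function of $j$, $b$ and $k$.

### Skeletons

A *skeleton* is a negation-free sentence whose atoms, called *leaves*, have distinct relation symbols. Each variable is either *limited*, with a fixed range $\{0,\dots,r-1\}$ where $r\ge2$, or *unlimited*. An *input* gives each unlimited variable a nonempty range and each leaf a relation, its *table*. A table may ignore some of the variables that its leaf mentions.

A *cube* is a family of inputs $x^z$, $z\in\{0,1\}^k$, with common ranges, in which each table depends on at most one coordinate of $z$. A skeleton is *universal* if every Boolean function of $z$ is its value on some cube.

Infinite ranges are allowed, but a cube can always be made finite. Working down from the root, keep one best value of each unlimited variable for each $z$ and each assignment to the variables above it.

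We use three elementary facts.

- *Duality.* Exchanging $\wedge$ with $\vee$ and $\exists$ with $\forall$, and complementing the tables, negates the value. Every statement below has a dual.
- *Isolation.* A subformula can be made true or false by filling or emptying its tables. We can therefore isolate chosen subformulae, by making the remaining arguments of each $\wedge$ true and those of each $\vee$ false.
- Call two disjoint subformulae *$\wedge$-related* or *$\vee$-related* according to their lowest common ancestor. Among $t^2$ disjoint subformulae, some $t$ are pairwise $\wedge$-related or pairwise $\vee$-related. Indeed, by induction on the formula, their number is at most the product of the sizes of the largest sets of the two kinds.

The skeleton $\Phi$ of $S$ has one variable for each choice, bound in that choice's block. It is limited to $r$ values if the recall is $r<\infty$, and unlimited otherwise. Each literal becomes a leaf that mentions the choices in its support. Negations are pushed to the leaves and absorbed by complementing tables, so some blocks become universal.

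An instance and an admissible example give an input for $\Phi$. To find a table entry, execute the literal's support in order:

- A literal of recall 1 takes its only answer.
- A limited choice takes the answer whose lexicographic position is the value of its variable.
- An unlimited variable ranges over tuples of constants, and its choice takes that tuple if it is an answer.

The entry, before complementation, is true if no step fails. In each block, the bindings satisfying $L_1,\dots,L_s$ correspond exactly to the assignments making their entries true. Hence $\Phi$ has the same value as the instance.

**Lemma 1** *Every support has at most $k$ literals, and $\Phi$ is not universal.*

**Proof:** Take a finite cube for $\Phi$, with complementations undone. As the value of a schema variable, use an assignment to the choices in the support of the literal introducing it. For head variables use the empty assignment. Each true table entry of $L$ then gives, by restriction, one tuple of a relation for $L$.

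The variables not introduced by $L$ determine the whole entry except for $L$'s own choice, so the recall is respected. Bindings again correspond to assignments. Thus universality of $\Phi$ would make $S$ $k$-universal.

Now suppose the support of $L$ contains $k$ other literals. Repeat this construction with every actual choice fixed to one value. Give the $i$th of those $k$ literals an artificial binary choice, whose table permits only the value $z_i$. Every literal then has at most one answer, and $L$ sees all of $z$. Isolating $L$ computes any function of $z$, a contradiction. □

In particular, the tables of $\Phi$ are defined from the example by formulae of bounded size. The next construction is the familiar one for an indeterminate variable [Haussler 1989, Cohen 1993].

**Lemma 2** *A skeleton is universal if $k$ pairwise $\wedge$-related leaves mention the same unlimited existential variable $y$.*

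**Proof:** Constant functions are trivial. For any other $g$, let $y$ range over the points where $g$ is true. Isolate the $k$ leaves, and let the $i$th say $y_i=z_i$. □

For a variable $y$, let $F_y$ be the set of free variables of the subformula beginning with its quantifier. A *chain* is a sequence of variables $y_1,\dots,y_r$ with $y_t\in F_{y_{t+1}}$.

**Lemma 3** *There is a skeleton $\Psi$, not universal, with these properties.*

1. *Limited ranges and the lengths of chains are bounded.*
2. *A leaf that mentions an unlimited variable $y$ mentions all of $F_y$.*
3. *The unlimited free variables of any subformula are all existential or all universal.*
4. *Every connective has at least two arguments, none beginning with the same connective. The variable of a quantifier is free in its body and, if the body begins with a connective, in each argument.*
5. *On admissible examples, each instance of $S$ has the value of $\Psi$ on an input whose tables are defined by formulae of bounded size. Its unlimited variables range over tuples of constants of bounded length.*

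**Proof:** Call the conjuncts of an existential block, and the disjuncts of a universal one, its *members*. Guardedness gives:

(G) If a variable of a block is free in a member, then some leaf member mentions all the free variables of that member.

We describe each step for existential blocks.

*Step 1: splitting.* Call two variables of a block adjacent if a leaf member mentions both. Move out the members in which no variable of the block is free, and split the block into connected components. By (G), each remaining member belongs to exactly one component.

*Step 2: merging.* Treat the blocks from the root down. Let $K$ be a connected component of the graph induced on a block's unlimited variables. Let $N$ consist of the other free variables of the members in which a variable of $K$ is free. Replace $K$ by one unlimited variable $y$. Let every leaf that mentioned a variable of $K$ now mention $y$ and all of $N$.

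This preserves (G). Old inputs are represented by letting $y$ range over tuples and ignoring the added variables.

Conversely, a cube for the new skeleton gives one for the old. Let the variables of $K$ range over pairs $(a,h)$, where $a$ is a value of $y$ and $h$ is an assignment to $N$. Each affected leaf reads $(a,h)$ from one of its $K$-variables and uses its table in the given cube.

Each affected leaf member also checks that its $K$-variables are equal, and that $h$ agrees with its other variables. By connectedness and (G), these checks force one common pair, with $h$ the true assignment to $N$. So the new skeleton is not universal.

By lemma 2, fewer than $k$ leaf members mention $y$. Each variable of $K$ has its own literal, so $|K|<k$. Afterwards, each leaf member mentions at most $k^2$ variables of its block, of which at most one is unlimited. If a later merge adds $y$ to a leaf, it adds $N$ too, since $N$ is free wherever $y$ is.

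*Step 3: paths are bounded.* Consider a path with $k^2(k+1)2^k$ edges among the limited variables of a block. Assign each edge to a leaf member mentioning both ends, and mark one edge for each leaf used. At least $(k+1)2^k$ edges are marked, so there are $2^k$ vertex-disjoint subpaths with $k$ marked edges each.

Given $g$, use one subpath for each point $u$ where $g$ is false. Require its ends to be 0 and 1. Require equality across its unmarked edges, and across its $i$th marked edge when $z_i=u_i$. These requirements can be met exactly when $z\ne u$.

Each leaf enforces the requirements of its edges and depends on at most one bit. Making the other members true and isolating the block computes $g$. Hence there is no such path.

*Step 4: sequences of linked blocks are bounded.* Let $B_0,B_1,\dots$ be blocks such that a variable of $B_{t-1}$ is free in $B_t$. By (G), a leaf member of $B_t$ mentions that variable together with a variable of $B_t$.

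The leaf members can force all variables of $B_t$ to equal one bit $s_t$, starting with $s_0=0$. The linking leaf can compute $s_t$ from $s_{t-1}$ and one coordinate of $z$. In a universal block, the complementary tables have the same effect. With the next block isolated, $B_t$ takes the value of $B_{t+1}$. An existential block can also be made false by its linking leaf.

In a long enough sequence we may assume, by duality, that $(k+1)2^k$ blocks after $B_0$ are existential. End the sequence at the last of them, whose remaining members are made true. For each $u$ where $g$ is false, use $k$ successive existential blocks to compute whether $z=u$, and the next to fail if so. All other blocks copy the bit. This computes $g$, so the length of the sequence is bounded.

*Step 5: single quantifiers.* In each block, first place each unlimited quantifier over just the members in which its variable is free. Then $F_y$ is the set $N$ of step 2, which gives property 2.

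The block's limited variables that are free in such a group, or in any other member, form a clique. They therefore lie on one branch of a depth-first search forest of the limited variables. Nest the quantifiers along this forest, attaching each group or member at its deepest variable, or at the top if it has none. The forest has bounded height by step 3; this is the usual tree-depth argument [Nesetril and Ossona de Mendez 2012]. Together with step 4, this bounds chains.

Now merge repeated connectives, and move every argument in which a quantified variable is not free outside that quantifier. This enlarges no $F_y$ and gives property 4.

*Step 6: rarely used variables.* Treat, innermost first, each unlimited variable $u$ mentioned by fewer than $k^2$ leaves. If one of these leaves mentions an unlimited variable $v$ bound below $u$, then by property 2 all leaves mentioning $v$ mention $u$. So $v$ has already been treated.

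Fix an assignment to $F_u$. Each value of $u$ gives a pattern: the table entries of its leaves, as their remaining variables vary. Those variables are all limited, so there are boundedly many patterns. Only the set of patterns that occur affects the quantified subformula.

Give $u$ a bounded range that lists the occurring patterns in a fixed order, with repetitions. This is possible because its leaves mention $F_u$. The new tables are definable from the old by formulae of bounded size. The variables of a leaf form a chain, so these replacements nest to bounded depth. Limiting a range cannot create universality. Properties 1 and 5 now hold.

Finally, suppose that unlimited variables $y$ and $u$ of opposite kinds are free in one subformula, with $u$ bound below $y$. Then $y\in F_u$, so at least $k^2$ leaves mention both. Some $k$ of them are pairwise $\wedge$-related or pairwise $\vee$-related. This contradicts lemma 2 or its dual, and proves property 3. □

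### Three-valued expressions

The skeleton $\Psi$ may still be arbitrarily deep. We rewrite it using the values $1$ (true), $-1$ (false) and $0$ (not yet decided).

*Expressions* are built from leaves, valued $\pm1$, by the operations

$$\min(E,0),\qquad \max(E,0),\qquad \max_y E,\qquad \min_y E,\qquad \langle E_1,\dots,E_r\rangle .$$

A *sequence* $\langle E_1,\dots,E_r\rangle$ has the first nonzero value among its *items*, or 0 if there is none. All these operations are monotone. Items other than the last are *inner*.

**Lemma 4** *$\Psi$ is equivalent to an expression of bounded depth.*

**Proof:** Take a path $\nu_1,\dots,\nu_r$ from the root of a subformula to a leaf. Call the arguments hanging off it *sides*.

The *span* of a quantifier node $\nu_s$ is the longest interval $\nu_s,\dots,\nu_t$ in which every node after the first has a free variable bound earlier in the interval. The subformula following the span, if any, has no free variable bound in it. Consequently spans are nested or disjoint. Each quantifier in a span is joined to the first by a chain, so spans nest to bounded depth.

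Read the path as a sequence:

- A side $E$ of an $\wedge$ gives the item $\min(E,0)$.
- A side $E$ of an $\vee$ gives $\max(E,0)$.
- A maximal span gives $\max_y$ or $\min_y$, for $\exists y$ or $\forall y$, applied to the sequence for the rest of the span.
- The final leaf gives itself.

By induction, the formula at the top of an item is true if the item is 1, false if it is $-1$, and equal to the formula that follows if it is 0. For a span, this uses the fact that what follows does not depend on $y$. The construction adds bounded depth to that of the sides.

It remains to choose paths so that the recursion on sides has bounded depth. Let $\ell$ bound the chains. By property 4, successive quantifiers on a stretch of path without $\vee$ form a chain. Such a stretch thus has at most $2\ell+1$ internal nodes, and the same holds for $\wedge$.

Call a subformula *tall* if it has a path with $k(2\ell+2)$ internal nodes. That path has $k$ nodes of each connective. Leaves chosen from their sides can compute either $z=u$ or $z\ne u$, for any given $u$.

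There are fewer than $4^k$ disjoint tall subformulae. Otherwise $2^k$ of them would be pairwise related by the same connective, and would compute any DNF or any CNF in $z$.

In a tall subformula, choose a path through a minimal tall subformula. The maximum number of disjoint tall subformulae is then smaller in every side. In a subformula that is not tall, use induction on its height. □

Fix this expression. Its construction has three further consequences.

- An inner item can be made identically 0, on any ranges, by making its $\wedge$-sides true and its $\vee$-sides false.
- Any sequence can be isolated. Its last item, together with the formula following it, can be made either constant.
- Property 3 holds for subexpressions. For unlimited $y$, the free variables of $\max_yE$ or $\min_yE$ are exactly $F_y$, by property 2.

## 5 Results

We first identify the few items of a sequence that need individual treatment. The definitions and lemmas are stated for subexpressions whose unlimited free variables, if any, are existential. The universal case is dual, and each induction proves both together.

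An inner item is a *trigger* if it has a cube, with tables ignoring its free variables, on which it is nonzero at $z=0$ and zero elsewhere.

An inner item is a *probe* for an unlimited free variable $y$ if it takes the values 0 and $-1$ on two inputs that have the same ranges, ignore its free variables, and differ only at leaves mentioning $y$.

Given an input and values for the limited free variables, the *floor* of an item is its value after emptying every leaf that mentions one of its unlimited free variables. By monotonicity, the item is never below its floor.

**Lemma 5** *A sequence has boundedly many triggers and probes. If an inner item is not a probe and has a nonzero floor, it is nonzero for all values of the unlimited free variables.*

**Proof:** Suppose $2^k$ triggers have the same value $\sigma$ at $z=0$. View $g$ as $\pm1$-valued. For each $u$ with $g(u)=\sigma$, run one trigger on $z\oplus u$. Make the other inner items 0 and the final constant $-\sigma$. This computes $g$, contradicting lemma 3.

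Suppose there are $k$ probes for $y$. For nonconstant $g$, let $y$ range over the points where $g$ is true. In the $i$th probe, use the input with value 0 when $y_i=z_i$, and the other input otherwise. Only leaves mentioning $y$ need to distinguish the two cases. With the other inner items 0 and the final constant true, this computes $g$, again a contradiction. The number of free variables is bounded by lemma 4, so the first claim follows.

A floor of 1 forces the value 1. If the floor is $-1$ and the value is 0 at some assignment, fix that assignment and empty the leaves one variable at a time. At some step the value falls from 0 to $-1$, so the item is a probe. □

The next lemma is the centre of the proof. If two inputs agree on a suitable small set of leaves, the change from one value to the other can be made to happen whenever any one of $k$ bits is set.

**Lemma 6** *Let $E$ be a subexpression, $x$ an input and $d\ge1$. For each unlimited free variable $y$, fix a nonempty set $Y_y$ of at most $d$ values. Let $H$ be the set of assignments to the free variables that take each such $y$ in $Y_y$.*

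*There is a set $A$ of leaves of $E$, of size bounded in terms of $j,b,k,d$, with the following property. Let $x'$ have the same ranges as $x$ and agree with it on $A$. Let $Y'_y\supseteq Y_y$ be sets of at most $d$ values, defining $H'\supseteq H$. Then $E$ has a cube, in which each such $y$ has range $Y'_y$, satisfying*

- (a) $E(x^z,h)=E(x',h)$ *for $z\ne0$ and $h\in H'$;*
- (b) $E(x^0,h)=E(x,h)$ *for $h\in H$;*
- (c) $E(x^0,h)\le E(x,h)$ *for $h\in H'$.*

**Proof:** We use induction on depth. When there are no unlimited free variables, $H=H'$, so (b) implies both (c) and its dual.

For a leaf, let $A$ contain that leaf and take a constant cube. For $\min(E_1,0)$, $\max(E_1,0)$ and limited quantifiers, use the set and the cube for $E_1$.

Let $E=\max_yE_1$ with $y$ unlimited. Put in $Y_y$ one maximizing value under $x$ for each $h\in H$. To obtain $Y'_y$, add one maximizing value under $x'$ for each $h\in H'$. The sizes of both sets are bounded in advance, so the induction hypothesis applies to $E_1$ with a larger $d$.

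Conditions (a) and (c) follow at once. For (b), condition (c) for $E_1$ gives the upper bound, and the chosen maximizer attains it. An unlimited $\min_y$ is dual, by property 3.

Now let $E$ be a sequence. *Select* the following boundedly many items:

- the last item and all probes;
- for each $h\in H$, the first item that is nonzero under $x$;
- for each assignment to the limited free variables, the first inner item that is not a probe and has a nonzero floor under $x$.

The *kind* of an item is the set of functions of the sequence's free variables that it computes on some input, when the unlimited free variables range over $\{1,\dots,d\}$. There are boundedly many kinds. Items of the same kind can compute the same functions on any possible $H'$.

Let $q$ bound $|H'|$. Call a run of consecutive items *rich* if it divides into $kq$ consecutive parts, each containing every kind that occurs in the run.

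Every run divides into boundedly many single items and rich runs. To see this, repeatedly cut off the shortest prefix containing all its kinds, as in [Hebrard 1991]. If there are at least $kq$ such prefixes, the run is rich. Otherwise each prefix without its last item has fewer kinds, as does the remainder, and we use induction on the number of kinds.

Divide the runs of unselected items in this way, and select the single items too. Let $A$ be the union of the sets supplied by the induction hypothesis for the selected items.

Given $x'$ and the sets $Y'_y$, use the induction hypothesis to obtain cubes for the selected items. In a rich run, list in order the items that are the run's first nonzero item under $x'$ for some $h\in H'$. There are at most $q$ of them, and this list has the same value on $H'$ as the run.

By richness, the run contains $k$ successive groups of items having the kinds of this list, in the same order. When $z_i=1$, let the items of group $i$ compute the same functions on $H'$ as the listed items. When $z_i=0$, make them 0. Make the run's other items 0. The run now has its $x'$-value for every $z\ne0$, and is 0 at $z=0$. This proves (a).

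Condition (b) holds because the first nonzero item for each $h\in H$ was selected.

For (c), take $h\in H'$. An item that is 0 under $x$ is at most 0 under $x^0$. So we need only consider the case where the first nonzero item under $x$ has value $-1$, and show that it is selected. This is clear if it is last or a probe. Otherwise its floor is $-1$. By lemma 5, no earlier item that is not a probe has a nonzero floor. Hence it was selected by the third rule. □

From now on, a *test* is a first-order formula of bounded size over the tables of $\Psi$. Equivalences are asserted for finite inputs.

**Lemma 7** *If an inner item $E$ is not a trigger, the condition $E\ne0$ is a disjunction of tests.*

**Proof:** For a set $A$ of leaves, define the *$A$-type* of a subexpression at an assignment, in the manner of Hintikka formulae:

- It is trivial if the subexpression has no leaf in $A$.
- For a leaf in $A$, it is the leaf's value.
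- For an unlimited quantifier, it is the set of types of the body over all values of the variable.
- For a limited quantifier, it is the list of those types.
- Otherwise it is the list of the nontrivial types of the arguments.

For bounded $|A|$ there are boundedly many types, each defined by a test.

Suppose $E(x,h)\ne0$. Substitute $h$ in the tables, so that they ignore the free variables, and give the unlimited free variables one-element ranges. Replace each value of each unlimited variable bound in $E$ by infinitely many copies. Call the result $\tilde x$. The value and the types of $E$ are unchanged. Let $A$ be given by lemma 6 for $\tilde x$, with $d=1$.

We claim that $E(x',h')\ne0$ whenever the finite input $x'$ has the same $A$-type at $h'$. Substitute $h'$ in $x'$ as before. We transfer $x'$ to the ranges of $\tilde x$, working from the root down.

At an unlimited quantifier over $y$, consider an assignment to $F_y$ in $\tilde x$ and its image in $x'$. The same types of the body occur on both sides, and each occurs infinitely often in $\tilde x$. Choose a type-preserving surjection from the values of $y$ in $\tilde x$ onto those in $x'$. Limited values are mapped to themselves.

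By property 2, the variables of each leaf determine their own images. We can therefore pull back every table of $x'$ along these maps. The resulting input agrees with $\tilde x$ on $A$. Because the maps are surjective, it gives $E$ the value $E(x',h')$.

If that value were 0, lemma 6 would give a cube that is nonzero exactly at $z=0$. Fixing the free variables in it would show that $E$ is a trigger. This proves the claim. Take the disjunction of the finitely many tests obtained from all pairs $(x,h)$ with $E(x,h)\neq 0$. □

**Lemma 8** *$\Psi$ is computed by a decision list of closed tests.*

**Proof:** Decision lists end with the test *true* and may have arbitrary outputs. If each output of a list leads to another list, we can combine them into one list by conjoining tests. We shall nest this operation to bounded depth.

Call $E$ *resolved* if, for each assignment to its limited free variables, there is a decision list of closed tests with the following outputs. On each input, it outputs two disjunctions of tests that express $E\ge0$ and $E\ge1$ for all values of the unlimited free variables.

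When there are no such variables, the disjunctions are themselves decision lists. The value of $E$ is then computed outright, and $E$ is resolved in the dual sense too.

We show by induction that every subexpression is resolved. Leaves are immediate.

Consider $\min(E,0)$, $\max(E,0)$, a limited quantifier, or a sequence of bounded length. By monotonicity, its two conditions are bounded positive Boolean combinations of the conditions for its arguments. Combine the lists and multiply out the disjunctions.

For an unlimited $\max_y$, distribute $\exists y$ over the disjunctions. The unlimited $\min_y$ is dual.

Finally, take a long sequence and cut out its last item, triggers and probes. By lemma 5 and the case of bounded length, it suffices to resolve one remaining run $E_1,\dots,E_r$.

Let $D_i$ be the disjunction for $E_i\ne0$ from lemma 7. Replacing the emptied leaves by *false* turns $D_i$ into a disjunction of closed tests saying that the floor of $E_i$ is nonzero. A decision list can therefore find the first index $t$ with a nonzero floor.

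All earlier items have floor 0, so they take only the values 0 and 1. By lemma 5, $E_t$ is never 0. Thus the run equals $\langle P,E_t\rangle$, where $P$ is 1 if $\bigvee_{i<t}D_i$ holds and is 0 otherwise. If there is no such $t$, the run equals $P$ with the disjunction taken over all $i$. Since $E_t$ is resolved by induction, so is the run.

The whole expression has no free variables, so its value is computed outright. □

**Theorem 1** *For all $j,b$ and $k\ge2$ there is a constant $w$ with the following property. Every guarded schema with arity at most $j$ and finite recalls at most $b$ is $k$-universal, or else each of its instances agrees, on its admissible examples, with a decision list over features of size at most $w$.*

**Proof:** If the schema is not $k$-universal, lemmas 3 and 8 apply. Substitute the definitions of the tables into the tests. Replace quantifiers over unlimited variables by quantifiers over tuples of constants, and expand those over limited variables. The resulting features have bounded size. □

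**Theorem 2** *For every guarded bias $\mathcal K$, exactly one of the following holds.*

1. *For some $k\ge2$, no member of $\mathcal K$ is $k$-universal. Then $\mathcal K$ has a polynomial propositional form, and algorithm 1 with a constant $w$ learns it.*
2. *For every $k\ge2$, some member of $\mathcal K$ is $k$-universal. Then $\mathcal K$ has no polynomial propositional form, and it is not learnable unless juntas are fixed-parameter learnable.*

**Proof:** In the first case, apply theorem 1. A decision list is a linear threshold function of its tests, using signed weights that decrease geometrically.

In the second case, a $k$-universal $S_k\in\mathcal K$ and its relations can be found by enumeration. Introduce a background predicate $q_{L,g,i}$ for every literal $L$, every function $g$ on $\{0,1\}^k$ and every $i\le N$. Encode $a\in\{0,1\}^N$ by the example that interprets $q_{L,g,i}$ as the relation $R_L^{a_i}$ chosen for $g$.

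The junta $g(a_{i_1},\dots,a_{i_k})$ is computed by the instance that puts $q_{L,g,i_t}$ at $L$, where $t=i(L)$. All the encoded examples are admissible for this instance. The number of predicates and the size of an example are $\mathcal O(N\log N)$, with a constant computable from $k$. The exponent in the running time of a learner for $\mathcal K$ does not depend on $k$. Such a learner is therefore a fixed-parameter learner for juntas.

For the unconditional claim, we use the theorem of [Forster 2002]: a real matrix with the sign pattern of an $r\times c$ matrix $M$ of entries $\pm1$ has rank at least $\sqrt{rc}/\|M\|$, where $\|M\|$ is the spectral norm.

The $\binom Nk$ parities of $k$ bits form a matrix with orthogonal rows, $2^N$ columns and norm $2^{N/2}$. Representing them as threshold functions thus needs at least $\binom Nk^{1/2}-1$ attributes. For large enough $k$, this exceeds any given polynomial bound as $N$ grows. □

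**Theorem 3** *For $j\ge1$, there is a learnable guarded bias without a polynomial propositional form if and only if juntas are fixed-parameter learnable.*

**Proof:** One direction is theorem 2. For the other, suppose juntas are learnable with a computable positive integer factor $f(k)$.

Let $S_k$ be a disjunction of $2^k$ conjunctions, each of $k$ literals of the form $Q(X_1)$. Give it $f(k2^k)$ head variables. It is $k$-universal, so the bias $\{S_k\}$ has no polynomial propositional form. Each instance is a $k2^k$-junta of the attributes $q(X_1)$. Since $|S_k|\ge f(k2^k)$, the junta learner runs in polynomial time. □

## 6 On the expressiveness of guarded schemas

Guardedness places no restriction on a set of nonrecursive clauses over the background predicates, since their blocks contain only literals. It places none on determinate schemas, which contain no choices. It also holds for the guarded fragment, and hence for the usual translations of modal formulae and $\mathcal{ALC}$ concepts. With equality as a background predicate, it holds for formulae in the guarded negation normal form of [Barany et al. 2015].

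Theorem 2 thus places several earlier results in one classification. Suppose the number of clauses is constant, and each is determinate of constant depth or has constant locality. Each clause is then a conjunction of bounded features, so the bias has a polynomial propositional form and falls under the first case. By lemma 1, a bias whose variable depth is unbounded falls under the second case, however slowly that depth grows.

The theorem also bears on the extensions proposed in [Dzeroski et al. 1992]. Assume that juntas are not fixed-parameter learnable. Then limited indeterminacy alone does not ensure learnability, as the second program of section 3 shows. Negation and new predicates can be used without bound, as the first program shows. Whenever the resulting guarded bias is learnable, however, its targets are decision lists over polynomially many features. No such bias provides even superpolynomial compression in the sense of definition 5.

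## 7 Further work

The results narrow the search for a learnable class with exponential compression. Unless juntas are easy, such a class must leave the present setting. It might use recursion, unbounded arity, unguarded subformulae, new predicates called more than once, or repeated predicate variables. It might also exploit properties of the background knowledge other than recall, since our lower bounds use a growing vocabulary and facts supplied with each example.

The unguarded case seems the most natural next step. Guards were used to pass information between variables in lemma 3. Without them, variables can be coupled through connectives alone, and unlimited existential and universal variables can both be free in a long sequence. We do not know whether theorem 1 holds for all first-order schemas.

Finally, the constant $w$ given by the proof grows very quickly with $k$. Finding the best exponent for a given bias remains open.

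## References

[Barany et al. 2015] V. Bárány, B. ten Cate and L. Segoufin. Guarded negation. *Journal of the ACM*, 62(3), 2015.

[Blum et al. 1993] A. Blum, M. Furst, M. Kearns and R. Lipton. Cryptographic primitives based on hard learning problems. In *Proc. CRYPTO*, 1993.

[Chen 2017] H. Chen. The tractability frontier of graph-like first-order query sets. *Journal of the ACM*, 64(4), 2017.

[Chen and Valeriote 2019] H. Chen and M. Valeriote. Learnability of solutions to conjunctive queries. *Journal of Machine Learning Research*, 20, 2019.

[Cohen 1993] W. W. Cohen. Cryptographic limitations on learning one-clause logic programs. In *Proc. AAAI*, 1993.

[Cohen 1994] W. W. Cohen. Pac-learning nondeterminate clauses. In *Proc. AAAI*, pages 676–681, 1994.

[Dzeroski et al. 1992] S. Džeroski, S. Muggleton and S. Russell. PAC-learnability of determinate logic programs. In *Proc. COLT*, 1992.

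[Forster 2002] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65(4), 2002.

[Grohe 2007] M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *Journal of the ACM*, 54(1), 2007.

[Haussler 1989] D. Haussler. Learning conjunctive concepts in structural domains. *Machine Learning*, 4, 1989.

[Hebrard 1991] J.-J. Hébrard. An algorithm for distinguishing efficiently bit-strings by their subsequences. *Theoretical Computer Science*, 82(1), 1991.

[Kietz 1993] J.-U. Kietz. Some lower bounds for the computational complexity of inductive logic programming. In *Proc. ECML*, 1993.

[Mossel et al. 2004] E. Mossel, R. O'Donnell and R. Servedio. Learning functions of k relevant variables. *Journal of Computer and System Sciences*, 69(3), 2004.

[Muggleton 1995] S. Muggleton. Inverse entailment and Progol. *New Generation Computing*, 13, 1995.

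[Muggleton et al. 2015] S. Muggleton, D. Lin and A. Tamaddoni-Nezhad. Meta-interpretive learning of higher-order dyadic Datalog: predicate invention revisited. *Machine Learning*, 100(1): 49–73, 2015.

[Nesetril and Ossona de Mendez 2012] J. Nešetřil and P. Ossona de Mendez. *Sparsity*. Springer, 2012.

[Rivest 1987] R. Rivest. Learning decision lists. *Machine Learning*, 2(3): 229–246, 1987.

[ten Cate 2026] B. ten Cate. Fitting and learning basis-restricted propositional formulas. arXiv:2609.08961, 2026.

[ten Cate et al. 2024] B. ten Cate, M. Funk, J. C. Jung and C. Lutz. On the non-efficient PAC learnability of conjunctive queries. *Information Processing Letters*, 183, 2024.
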